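\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=2.5cm,right=2.5cm,top=2cm,bottom=2cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Proposition}[theorem]{Proposition}
\newtheorem{Lemma}[theorem]{Lemma}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Centers of swimming for the planar two-legged copepod}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Balisacan, Chyba, Shanbrom and Wilkens introduced a two-legged model of a copepod nauplius swimming in a plane, with a flat quadratic cost on the leg velocities. We ask about which postures this swimmer has arbitrarily small periodic strokes that are normal extremals of the maximum principle. With no constraint imposed on the legs, we prove that such strokes exist if and only if the cosine of the angle between the legs is $0$, $\pm 3/5$ or $\pm1$. Every other posture has a neighborhood in which no nonconstant normal extremal can remain. The values $-3/5$ and $1$ give exactly the singular configurations of the model, and the strokes detect this. At the three regular values, the only limiting shapes of small strokes are circles and Euler's figure eight. At the two singular values there are infinitely many limiting shapes, which come from a topological horseshoe. In particular, the reduced extremal flow has positive topological entropy for suitable values of the conserved momenta.
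\end{abstract}

\maketitle

\section{Introduction}

Larval copepods swim by beating a few stiff appendages, at a scale where viscosity largely governs the motion. When inertia is neglected, the displacement of a swimmer depends only on the curve traced by its shape, and a curve that retraces itself achieves nothing (\cite{purcell}). The search for efficient strokes is then a geodesic problem in sub-Riemannian geometry (\cite{SRbook}).

Takagi modeled the nauplius by symmetric pairs of slender legs moving the body along an axis (\cite{takagi}). Optimal strokes for this model, and for Purcell's three-link swimmer, were studied in \cite{BBR}, where strokes of small amplitude serve as the starting point for computing larger ones. Bettiol, Bonnard, Nolot and Rouot \cite{BBNR} characterized a family of small simple strokes of the translating copepod emanating from a particular posture, a \emph{center of swimming}. That analysis takes place in a three-dimensional state space.

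In \cite{BCSW}, Balisacan, Chyba, Shanbrom and Wilkens let two legs move independently, so that the animal can both turn and translate. The state space is now five-dimensional. They showed that the growth vector is $(2,3,5)$ except on two singular sets, which are defined by the angle $\psi$ between the legs:
\[
S_1=\{\cos\psi=-3/5\},\qquad S_2=\{\cos\psi=1\}.
\]
They related these sets to abnormal extremals, and they explored the normal extremals numerically.

Here we ask where the centers of swimming of this model lie, and whether its small normal strokes can detect the singular sets. We allow strokes of any shape, simple or not. The centers turn out to be exactly the postures with
\[
\cos\psi\in\{-1,\,-3/5,\,0,\,3/5,\,1\}.
\]
At the regular centers a small stroke, suitably magnified, can only converge to a circle or to Euler's figure eight. Circles occur when the legs are perpendicular, figure eights when $\cos\psi=3/5$, and both when the legs are opposite. At the singular centers there are infinitely many limiting shapes, described by a symbolic dynamics. The precise statements are Theorems \ref{thm:centers}--\ref{thm:chaos}. They concern normal extremals, which minimize the cost on short time intervals. We do not claim that the strokes are global minimizers.

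Our starting point is the standard interpretation of normal extremals as charged particles in a magnetic field (\cite{SRbook}). Small strokes correspond to strong fields. Nonvanishing strong fields are described by the normal forms of Arnold, Castilho, and Asselle and Benedetti (see \cite{AB}), but our fields may vanish. Near a simple zero of the field the model trajectories are elastica (\cite{hearing}), as they are in the nilpotent $(2,3,5)$ problem (\cite{Sachkov}); see \cite{NAT} for adiabatic theory near a null line. The nilpotent problem has closed circles and figure eights at every regular posture, so it cannot locate the centers. We locate them with an exact identity of Pohozaev type, which treats all shapes and scales at once.

At a singular posture the model equation is instead ``curvature $=XY$''. This equation is also a reduction of the geodesic flow on a Carnot group with growth vector $(2,3,5,6)$, for which polynomial integrals of low degree were excluded in \cite{KVL}. Non-integrability for free Carnot groups of step at least four was proved in \cite{LS}. To construct strokes we need more than non-integrability, namely explicit orbits that persist for the copepod and along which the legs close up. Our construction follows the pattern of the horseshoe in the Sitnikov problem (\cite{Moser}), and it uses the method of stretching along paths due to Papini and Zanolin (\cite{PZ,Pireddu}).

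\section{Methods}

\subsection{Model}

The state is $(x,y,\phi,\theta_1,\theta_2)$, where $(x,y)$ is the position of the body, $\phi$ is its orientation, and $\theta_1,\theta_2$ are the angles of the legs relative to the body. We call $\theta=(\theta_1,\theta_2)\in\mathbb R^2$ the \emph{posture}, and we put $\psi=\theta_1-\theta_2$ and $\alpha_i=\theta_i+\phi$. A posture is \emph{singular} if $\cos\psi\in\{-3/5,1\}$, and \emph{regular} otherwise. The equations of motion in \cite{BCSW} are $M(\dot x,\dot y,\dot\phi)^T=K$, where, with sums over $i=1,2$,
\[
M=\begin{pmatrix}
\sum(1+\sin^2\alpha_i)&-\sum\sin\alpha_i\cos\alpha_i&-\sum\sin\alpha_i\\
-\sum\sin\alpha_i\cos\alpha_i&\sum(1+\cos^2\alpha_i)&\sum\cos\alpha_i\\
-\sum\sin\alpha_i&\sum\cos\alpha_i&2
\end{pmatrix},\qquad
K=\sum\dot\theta_i\begin{pmatrix}\sin\alpha_i\\-\cos\alpha_i\\-2/3\end{pmatrix}.
\]
The controls are $\dot\theta_1,\dot\theta_2$, and the cost is $\int(\dot\theta_1^2+\dot\theta_2^2)\,dt$. We impose no constraint on the legs. The constraint $0\le\theta_1\le\pi\le\theta_2\le2\pi$ used for the simulations in \cite{BCSW} is discussed in Section \ref{sec:discussion}.

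\subsection{Equations of Motion}

Set
\[
\delta=\frac{\theta_2-\theta_1}2,\qquad \sigma=\frac{\theta_1+\theta_2}2,\qquad \beta=\sigma+\phi,\qquad s=\sin\delta,\qquad c=\cos\delta.
\]
Thus $\beta$ is the direction of the bisector of the legs in the inertial frame, and $\cos\psi=1-2s^2$. In the frame $\mathbf e=(\cos\beta,\sin\beta)$, $\mathbf e^\perp=(-\sin\beta,\cos\beta)$ we have
\[
M=\begin{pmatrix}2+2s^2&0&0\\0&2+2c^2&2c\\0&2c&2\end{pmatrix},\qquad
K=\begin{pmatrix}2s\dot\delta\\-2c\dot\sigma\\-4\dot\sigma/3\end{pmatrix}.
\]
Solving gives
\begin{equation}\label{eq:motion}
(\dot x,\dot y)=\frac{s\,\dot\delta}{1+s^2}\,\mathbf e-\frac{c\,\dot\sigma}{3}\,\mathbf e^\perp,\qquad \dot\beta=k\dot\sigma,\qquad\text{where } k=\frac{1+c^2}{3}.
\end{equation}
We will use two more functions of $\delta$:
\[
h=-\frac{k'}{k}=\frac{2sc}{1+c^2},\qquad
g=\frac{ks}{1+s^2}-\frac s3+\frac{hc}3=\frac{s(4-5s^2)}{3(1+s^2)(1+c^2)}.
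\]
The zeros of $g$ are simple, and they are exactly the singular postures. Direct computation gives
\begin{equation}\label{eq:AG}
A:=kg=\frac{s(4-5s^2)}{9(1+s^2)},\qquad
G:=h\Big(\frac gh\Big)'=-\frac{s^2(7-5s^2)}{3c(1+s^2)^2}.
\end{equation}

\subsection{Maximum Principle}

Since $\dot\theta_1^2+\dot\theta_2^2=2(\dot\delta^2+\dot\sigma^2)$, normal extremals have constant speed in the $\delta\sigma$-plane. We consider only nonconstant extremals, and we normalize this speed to $1$. The curve $(\delta(t),\sigma(t))$ is the \emph{leg curve}. In the coordinates $(x,y,\beta,\delta,\sigma)$, an orthonormal frame is
\[
E_1=\partial_\delta+\frac{s}{1+s^2}\,\mathbf e,\qquad E_2=\partial_\sigma+k\partial_\beta-\frac c3\,\mathbf e^\perp .
\]
The momenta $p_x,p_y,p_\sigma$ are conserved. After a rotation of the plane we may write them as $P,0,Q$, with $P,Q\in\mathbb R$. Put $\langle p,E_1\rangle=\cos\gamma$ and $\langle p,E_2\rangle=\sin\gamma$. Hamilton's equations give
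\[
\dot\gamma=\langle p,[E_1,E_2]\rangle=k'p_\beta+\Big(\frac{ks}{1+s^2}-\frac s3\Big)P\sin\beta .
\]
Eliminating $p_\beta$ by means of $\sin\gamma=Q+kp_\beta+\frac c3P\sin\beta$, we obtain
\begin{equation}\label{eq:ext}
\dot\delta=\cos\gamma,\quad \dot\sigma=\sin\gamma,\quad \dot\beta=k\sin\gamma,\quad \dot\gamma=B-h\sin\gamma,\qquad B=Pg\sin\beta+Qh .
\end{equation}
Conversely, every solution of \eqref{eq:ext} comes from a normal extremal. The equations for $(\delta,\beta,\gamma)$ define the \emph{reduced flow} on a three-torus. It is the flow of the magnetic field $B$ on the surface with metric $d\delta^2+k^{-2}d\beta^2$. When $Q=0$ it commutes with the \emph{mirror symmetry} $(\delta,\beta,\gamma)\mapsto(\delta,-\beta,-\gamma)$, which reverses $\dot\sigma$.

A \emph{normal stroke} is a normal extremal, defined for all time, whose leg curve is periodic. For example, suppose that the endpoints in the plane are prescribed and that $\phi,\theta_1,\theta_2$ are required only to return to their initial values, as in the elastica-like simulation of \cite{BCSW}. The transversality conditions then make the covector periodic, so a normal extremal of that problem extends to a normal stroke.

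We call a posture a \emph{center of swimming} if each of its neighborhoods contains the leg curve of a normal stroke. A \emph{limit shape} at a center is a unit speed plane curve, defined on $\mathbb R$ and not a straight line, obtained as follows. Take normal strokes whose leg curves shrink to the center, translate and dilate these curves, parametrize them by arc length, and pass to a limit in $C^2_{\rm loc}$.

\subsection{Elastica}\label{sec:elastica}

We recall the mean velocity of a unit speed curve whose tangent angle satisfies $\ddot\gamma=-\sin\gamma$. It has the form $(v,0)$ and depends only on the energy of the pendulum. For rotations and on the separatrix, $v<0$. For an oscillation of amplitude $\gamma_0$, the half-period is $2\mathsf K$ and $v=2\mathsf E/\mathsf K-1$, where $\mathsf K$ and $\mathsf E$ are the complete elliptic integrals of modulus $\sin(\gamma_0/2)$. Since $\mathsf E$ has negative derivative and $\mathsf K$ has positive derivative and is unbounded, $2\mathsf E-\mathsf K$ vanishes at a single amplitude $\gamma_e\in(0,\pi)$, and this zero is simple. The corresponding closed curve, or any curve similar to it, is \emph{Euler's figure eight}.

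\section{Results}

Throughout, $\theta^*$ is a posture with coordinates $(\delta^*,\sigma^*)$ and $\psi^*=-2\delta^*$. Since \eqref{eq:ext} is invariant under translation of $\sigma$, only $\delta^*$ matters.

\begin{theorem}\label{thm:centers}
The following are equivalent.
\begin{enumerate}
\item The posture $\theta^*$ is a center of swimming.
\item For every neighborhood of $\theta^*$, there is a normal extremal whose leg curve stays in that neighborhood for all $t\ge0$.
\item $\cos\psi^*\in\{-1,-3/5,0,3/5,1\}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:shapes}
At a regular center, every limit shape is a circle or Euler's figure eight. Circles occur when $\cos\psi^*\in\{0,-1\}$, and figure eights occur when $\cos\psi^*\in\{3/5,-1\}$. At a singular center there are infinitely many pairwise non-similar closed limit shapes.
\end{theorem}

\begin{theorem}\label{thm:chaos}
Let $\theta^*$ be singular and let $N$ be a sufficiently large integer. There are $C_N,\varepsilon_N>0$ such that the following holds for $0<\varepsilon<\varepsilon_N$, with
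\[
Q=0,\qquad P=\frac1{\varepsilon^{3}k(\delta^*)g'(\delta^*)}.
\]
For every sequence $(m_j)_{j\in\mathbb Z}$ in $\{N,\dots,2N\}$ there is a solution of \eqref{eq:ext} such that:
\begin{enumerate}
\item $|\delta-\delta^*|+|\beta|\le C_N\varepsilon$ for all time;
\item $\delta=\delta^*$ exactly at an increasing sequence of times $t_j$, $j\in\mathbb Z$, and $t_{j+1}-t_j\le C_N\varepsilon$;
\item $\beta$ has exactly $m_j$ zeros in $(t_j,t_{j+1})$.
\end{enumerate}
If the sequence has an even period $n$ and $m_1+\dots+m_n$ is odd, the solution can be chosen to be a normal stroke through $\theta^*$, of length at most $2nC_N\varepsilon$, with no net rotation. For $Q=0$ and all sufficiently large $|P|$, the reduced flow has positive topological entropy.
\end{theorem}

In Theorem \ref{thm:centers}, the implication (1)$\Rightarrow$(2) is immediate. We prove (2)$\Rightarrow$(3) in Section \ref{sec:escape}. The implication (3)$\Rightarrow$(1) and the other two theorems are proved in Sections \ref{sec:regular} and \ref{sec:singular}.

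\subsection{Postures that are not centers}\label{sec:escape}

Let $D_1=\partial_\delta$ and $D_2=\partial_\sigma+k\partial_\beta$, and note that $[D_1,D_2]=-hk\partial_\beta$. The main tool is an identity whose right-hand side does not involve the strength of the field.

\begin{Lemma}\label{lem:id}
Write $B=\Lambda b$ with $\Lambda$ constant. Suppose that $Z,V_1,V_2$ are smooth functions of $(\delta,\sigma,\beta)$ satisfying
\begin{equation}\label{eq:adm}
D_2Z=bV_1,\qquad D_1Z=-bV_2 .
\end{equation}
Then along solutions of \eqref{eq:ext} we have $\frac d{dt}(\Lambda Z+V_1\cos\gamma+V_2\sin\gamma)=\mathcal Q_V$, where
\[
\mathcal Q_V=(D_1V_1)\cos^2\gamma+(D_2V_1+D_1V_2-hV_2)\cos\gamma\sin\gamma+(D_2V_2+hV_1)\sin^2\gamma .
\]
\end{Lemma}

\begin{proof}
On functions of $(\delta,\sigma,\beta)$, the time derivative is $\cos\gamma\,D_1+\sin\gamma\,D_2$. The derivative of $\Lambda Z$ is therefore $B(V_1\sin\gamma-V_2\cos\gamma)$, which cancels the contribution of $B$ to $\dot\gamma\,(V_2\cos\gamma-V_1\sin\gamma)$. The remaining terms are $\mathcal Q_V$.
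\end{proof}

\begin{Proposition}\label{prop:escape}
Suppose that $g(\delta^*)h(\delta^*)\ne0$ and that condition (2) of Theorem \ref{thm:centers} holds. Then $\cos\psi^*=0$ or $\cos\psi^*=3/5$.
\end{Proposition}

Since $gh$ vanishes exactly when $\cos\psi\in\{-1,-3/5,1\}$, this gives (2)$\Rightarrow$(3).

\begin{proof}
Take solutions whose leg curves stay within $1/n$ of $\theta^*$ for $t\ge0$. Write their momenta as $\Lambda_n(\bar P_n,\bar Q_n)$, with $(\bar P_n,\bar Q_n)$ a unit vector. After passing to a subsequence,
\[
b_n=\bar P_ng\sin\beta+\bar Q_nh\quad\longrightarrow\quad b=\bar Pg\sin\beta+\bar Qh,\qquad \bar P^2+\bar Q^2=1.
\]
Let $\mu_n$ be a weak limit of time averages along the $n$th solution in $(\delta,\sigma,\beta,\gamma)$-space, and let $\mu$ be a weak limit of a subsequence of the $\mu_n$. Then $\mu$ is a probability measure lying over the circle $\Gamma=\{\delta=\delta^*,\ \sigma=\sigma^*\}$, which is parametrized by $\beta$. Let $\nu$ be its projection to $\Gamma$.

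The derivative of a bounded function has time average zero. Hence Lemma \ref{lem:id} gives
\begin{equation}\label{eq:avg}
\int\mathcal Q_V\,d\mu=0
\end{equation}
whenever $V$ is the $C^1$ limit, on a neighborhood of $\Gamma$, of pairs that satisfy \eqref{eq:adm} for $b_n$ and some $Z_n$. Let $\Omega\subseteq\Gamma$ be the open set where $b\ne0$.

\smallskip
\emph{Case 1: $\nu(\Omega)>0$.} Put $\bar\delta=\delta-\delta^*$ and $\bar\sigma=\sigma-\sigma^*$, and let $\chi\in C_c^\infty(\Omega)$. If $Z$ is $\chi(\beta)$ times a polynomial in $\bar\delta,\bar\sigma$, we can divide its derivatives by $b_n$ near $\Gamma$ for large $n$. So \eqref{eq:avg} holds for $V=(D_2Z,-D_1Z)/b$.

The choices $Z=\chi\bar\delta^2$ and $Z=\chi\bar\delta\bar\sigma$ give
\[
\int\frac\chi b\sin2\gamma\,d\mu=\int\frac\chi b\cos2\gamma\,d\mu=0
\]
for all $\chi$. Consequently \eqref{eq:avg} reduces to $\int(D_1V_1+D_2V_2+hV_1)\,d\nu=0$, that is,
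\[
\int\Big(\frac{h\,\partial_\sigma Z}{b}-\frac{b_\delta\,D_2Z-kb_\beta\,D_1Z}{b^2}\Big)d\nu=0 .
\]
Taking $Z=\chi\bar\delta$ and $Z=\chi\bar\sigma$, we find
\begin{equation}\label{eq:circle}
b_\beta=0,\qquad b_\delta=hb\qquad\text{on }\Omega\cap\operatorname{supp}\nu .
\end{equation}
Now take $Z=\chi$. Since $hk$ is a nonzero constant on $\Gamma$, we get $\int(\chi'/b)\,d\nu=0$. Thus $\nu/b$ is a constant multiple of $d\beta$ on each component of $\Omega$, and $\Omega\cap\operatorname{supp}\nu$ contains an interval. As $b_\beta=\bar Pg\cos\beta$, the first equation in \eqref{eq:circle} forces $\bar P=0$. The second then says $h'=h^2$ at $\delta^*$. But
\[
h'-h^2=-\frac{k''}{k}=\frac{2\cos2\delta}{3k},
\]
so $\cos\psi^*=0$.

\smallskip
\emph{Case 2: $\nu(\Omega)=0$.} Then $\bar P\ne0$, since otherwise $\Omega=\Gamma$. So $b$ has at most two zeros on $\Gamma$, and one of them, $\beta^*$, is an atom of $\nu$. We work near $z^*=(\delta^*,\beta^*)$ on the surface with metric $d\delta^2+k^{-2}d\beta^2$ and area form $\varpi=k^{-1}d\delta\wedge d\beta$. If $V_1,V_2$ do not depend on $\sigma$, we regard them as the components of a vector field $V$ in the orthonormal frame $\partial_\delta,k\partial_\beta$. Then $\mathcal Q_V=\langle\nabla_uV,u\rangle$, where $u=(\cos\gamma,\sin\gamma)$. Let $\mathbb E$ denote the average over $u$ with respect to $\mu$, conditioned on $\beta=\beta^*$. Put $\ell=b/h$ and
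\[
\mathcal N=h^2|\nabla\ell|^2=|\nabla b-\ell\nabla h|^2=\bar P^2(A^2\cos^2\beta+G^2\sin^2\beta).
\]
By \eqref{eq:AG}, $\mathcal N(z^*)>0$, so $\nabla b(z^*)\ne0$. We will show that $z^*$ is a critical point of $\mathcal N$.

Call $V$ \emph{admissible} if, on a disc about $z^*$, it is the $C^1$ limit of smooth fields $V_n$ with $\dv(b_nV_n)=\lambda h$ for a fixed constant $\lambda$. We claim that then
\begin{equation}\label{eq:atom}
\mathbb E\langle\nabla_uV,u\rangle=0\quad\text{at }z^*.
\end{equation}
Indeed, $d(k^{-1}d\beta)=h\varpi$, so $b_n\iota_{V_n}\varpi-\lambda k^{-1}d\beta=d\zeta_n$ for a function with $\zeta_n(z^*)=0$. The function $Z_n=\zeta_n+\lambda\sigma$ satisfies \eqref{eq:adm} with $b_n$ and $V_n$. Choose a cutoff $\chi(\beta)$ equal to $1$ near $\beta^*$, whose support is small and contains no other zero of $b|_\Gamma$. Then $\chi Z_n$ satisfies \eqref{eq:adm} near $\Gamma$ with the pair $\chi V_n+(k\chi'Z_n/b_n,0)$, and these pairs converge in $C^1$. The only mass of $\nu$ in $\operatorname{supp}\chi$ is at $\beta^*$, so \eqref{eq:avg} gives \eqref{eq:atom}.

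Let $J$ be rotation by a right angle. For any smooth $f$, the field $V=J(2f\nabla b+b\nabla f)$ is admissible with $\lambda=0$, because $J\nabla(fb_n^2)$ is divergence free. Use subscripts $\mathbf n,\mathbf t$ for components along $\mathbf n=\nabla b/|\nabla b|$ and $\mathbf t=J\mathbf n$. If $f(z^*)=0$, then at $z^*$
\[
\langle\nabla_uV,u\rangle=|\nabla b|\,\big(3f_{\mathbf n}u_{\mathbf n}u_{\mathbf t}+f_{\mathbf t}(2u_{\mathbf t}^2-u_{\mathbf n}^2)\big).
\]
Since $\nabla f(z^*)$ is arbitrary, \eqref{eq:atom} yields
\[
\mathbb E\,u_{\mathbf n}u_{\mathbf t}=0,\qquad \mathbb E\,u_{\mathbf t}^2=1/3,\qquad \mathbb E\,u_{\mathbf n}^2=2/3 .
\]
Therefore every admissible $V$ satisfies $\dv V+\langle\nabla_{\mathbf n}V,\mathbf n\rangle=0$ at $z^*$. On the other hand, differentiating $Vb+b\dv V=\lambda h$ along $\nabla b$ gives, at $z^*$,
\[
|\nabla b|^2\big(\dv V+\langle\nabla_{\mathbf n}V,\mathbf n\rangle\big)+\langle\nabla_V\nabla b,\nabla b\rangle=\lambda\langle\nabla h,\nabla b\rangle .
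\]
At $z^*$ we also have $\ell=0$ and $V\ell=\lambda$. It follows that
\[
V\mathcal N=2\langle\nabla_V\nabla b-\lambda\nabla h,\nabla b\rangle=0\quad\text{at }z^*.
\]

The admissible fields span the tangent plane at $z^*$. The choice $f=1$ above gives a nonzero multiple of $\mathbf t$. For a transverse field, complete $\ell_n=b_n/h$ to a chart $(\ell_n,\rho)$, with $\rho$ independent of $n$. Write $h\varpi=j_n\,d\ell_n\wedge d\rho$, and set
\[
V_n=\frac1{j_n}\Big(\int_0^1j_n(r\ell_n,\rho)\,dr\Big)\frac{\partial}{\partial\ell_n}.
\]
Then $b_n\iota_{V_n}\varpi=\big(\int_0^{\ell_n}j_n(r,\rho)\,dr\big)d\rho$, whose differential is $h\varpi$. So the limit $V$ is admissible with $\lambda=1$, and $V\ell=1$ at $z^*$. Hence $d\mathcal N(z^*)=0$.

It remains to find the critical points of $\mathcal N$. Since $sc\ne0$, we can use $w=s^2\in(0,1)$ as a coordinate. From \eqref{eq:AG},
\[
\frac{dA^2}{dw}=\frac{(4-5w)(1-5w)(4+w)}{81(1+w)^3},\qquad
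\frac{d\log G^2}{dw}=\frac{2(1-w)}{w(1+w)}+\frac{5w-3}{(1-w)(7-5w)} .
\]
The second expression is positive. This is clear for $w\ge3/5$, and for $w\le3/5$ its two terms are at least $5/6$ and $-3/4$. Thus $\mathcal N_w=0$ requires $\cos\beta\neq0$ and $1/5\le w\le4/5$. On this interval $A^2$ decreases from $20/1296$ and $G^2$ increases from $125/1296$, so $A^2<G^2$. Then $\mathcal N_\beta=0$ forces $\sin\beta=0$, and hence $dA^2/dw=0$. The value $w=4/5$ is singular, so $w=1/5$ and $\cos\psi^*=3/5$.
\end{proof}

\subsection{Regular centers}\label{sec:regular}

\begin{Proposition}
If $\cos\psi^*\in\{0,-1\}$, then $\theta^*$ is a center, with a circle as a limit shape.
\end{Proposition}

\begin{proof}
Suppose $\cos\psi^*=0$, and take $P=0$. Then $I=(Q-\sin\gamma)/k$ is conserved, and the curvature of the leg curve is $\dot\gamma=\frac13I\sin2\delta$. This depends only on $\delta$ and is even about $\delta^*$. Start at $\delta=\delta^*$, $\gamma=0$, with $Qh(\delta^*)$ large and positive. Then $\gamma$ reaches $\pi/2$ at a time $t_1=O(1/|Q|)$, and the curvature is constant up to a factor $1+o(1)$. By uniqueness of solutions, the leg curve is symmetric about the lines $\delta=\delta^*$ and $\sigma=\sigma(t_1)$, which it meets perpendicularly. So it closes up with period $4t_1$.

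Suppose $\cos\psi^*=-1$, and take $Q=0$. Now $g$ and $k$ are even about $\delta^*$, and $h$ is odd. Hence each of the maps
\[
(\delta,\sigma,\beta,\gamma)\mapsto(2\delta^*-\delta,\sigma,\beta,-\gamma),\qquad
(\delta,\sigma,\beta,\gamma)\mapsto(\delta,\mathrm{const}-\sigma,\pi-\beta,\pi-\gamma)
\]
reverses the flow \eqref{eq:ext}. Start at $\delta=\delta^*$, $\gamma=0$, $\beta=\beta_0\in[\pi/4,3\pi/4]$, with $Pg(\delta^*)$ large and positive. Then $\gamma$ reaches $\pi/2$ transversally at a time $t_1=O(1/|P|)$, and $\beta(t_1)=\beta_0+O(1/|P|)$. By the intermediate value theorem, some $\beta_0$ gives $\beta(t_1)=\pi/2$. The two reflections again close the leg curve, and its curvature is constant up to a factor $1+o(1)$.
\end{proof}

\begin{Proposition}
If $\cos\psi^*\in\{3/5,-1\}$, then $\theta^*$ is a center, with Euler's figure eight as a limit shape.
\end{Proposition}

\begin{proof}
In both cases $A(\delta^*)\ne0$, and
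\[
A'=\frac{c(1-5s^2)(4+s^2)}{9(1+s^2)^2}
\]
changes sign at $\delta^*$. Fix a small $r>0$ and let $|\delta_0-\delta^*|\le r$. Take $Q=0$ and $P=-1/(\varepsilon^2A(\delta_0))$, put $\delta=\delta_0+\varepsilon X$ and $\beta=\varepsilon k(\delta_0)Y$, and divide time by $\varepsilon$. The resulting system is smooth in $(\delta_0,\varepsilon)$ up to $\varepsilon=0$, where it becomes
\[
\dot X=\cos\gamma,\qquad \dot Y=\sin\gamma,\qquad \dot\gamma=-Y .
\]
Start at $X=Y=0$, with $\gamma=\gamma_0$ near $\gamma_e$. For $\varepsilon=0$, the solution first returns to $Y=0$ transversally, with $\gamma=-\gamma_0$ and $X=4\mathsf E-2\mathsf K$. By the implicit function theorem, for small $\varepsilon$ there is a smooth function $\gamma_0(\delta_0,\varepsilon)=\gamma_e+O(\varepsilon)$ for which the first return occurs at $X=0$. Write $-\gamma_1$ for the value of $\gamma$ there, so that $\gamma_1=\gamma_e+O(\varepsilon)$.

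Apply Lemma \ref{lem:id} with
\[
b=g\sin\beta,\qquad Z=\frac gk(1-\cos\beta),\qquad V_1=1,\qquad V_2=-\frac{(g/k)'}{g}\tan\frac\beta2 .
\]
On $\beta=0$ we have $Z=V_2=0$ and $\mathcal Q_V=-\frac{A'}{2A}\sin^2\gamma$. Integrating up to the first return, in the rescaled time, we get
\[
\cos\gamma_1-\cos\gamma_0=-\varepsilon\,\frac{A'(\delta_0)}{2A(\delta_0)}\int\sin^2\gamma\,dt+O(\varepsilon^2).
\]
For small $\varepsilon$ this has opposite signs at $\delta_0=\delta^*\pm r$. So $\gamma_1=\gamma_0$ for some $\delta_0$ between these values. The final point of this arc in the reduced flow is then the mirror image of its initial point. The solution therefore continues along the mirror image of the arc, and the two increments of $\sigma$ cancel. We obtain a normal stroke of size $O(\varepsilon)$ whose rescaled leg curve is $O(\varepsilon)$-close to Euler's figure eight. Now let $r$ and $\varepsilon$ tend to zero.
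\end{proof}

\begin{Proposition}
Every limit shape at a regular center is a circle or Euler's figure eight.
\end{Proposition}

\begin{proof}
Let $\kappa=\dot\gamma$ be the curvature of the leg curve. From \eqref{eq:ext},
\[
\dot\kappa=\xi\cos\gamma+\eta\sin\gamma,\qquad \xi=B_\delta-hB+(h^2-h')\sin\gamma,\qquad \eta=kB_\beta .
\]
Put $\Lambda=1+|P|+|Q|$ and $\mathcal E=\kappa^2/2-\xi\sin\gamma+\eta\cos\gamma$. Then $\dot\xi$, $\dot\eta$ and $\dot{\mathcal E}$ are all $O(\Lambda)$. The linear map $(P\sin\beta,P\cos\beta,Q)\mapsto(B,B_\delta,B_\beta)$ has determinant $\pm g(hg'-gh')$. By \eqref{eq:AG},
\[
hg'-gh'=-\frac{2s^3(7-5s^2)}{3(1+c^2)(1+s^2)^2},
\]
so this determinant is nonzero near a regular posture. There we have $\Lambda=O(\omega^2)$, where $\omega^2=1+\kappa^2+|\xi|+|\eta|$.

Take strokes shrinking to $\theta^*$, and let $\omega_n$ be the value of $\omega$ for the $n$th stroke at the base point $t=0$. Their maximal curvatures tend to infinity, so $\Lambda_n\to\infty$ and $\omega_n\to\infty$. Dilate the $n$th leg curve by $\omega_n$. The rescaled quantities $(\xi,\eta,\mathcal E)/\omega_n^2$ have derivative $O(1)$ in the original time, and $O(1/\omega_n)$ in the new time. Hence a subsequence converges to a curve with $\ddot\gamma=\xi_0\cos\gamma+\eta_0\sin\gamma$, where $\xi_0,\eta_0$ are constants and $\dot\gamma(0)^2+|\xi_0|+|\eta_0|=1$. If $\xi_0=\eta_0=0$, this is a circle.

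Otherwise it is an elastica. Suppose it is not a figure eight. By Section \ref{sec:elastica}, there are a fixed direction and a length $L$ such that every solution with the same values of $(\xi_0,\eta_0,\mathcal E)$ advances by more than $2$ in that direction over any interval of length $L$. By compactness, for large $n$ the rescaled leg curve advances by more than $1$ over such an interval, as long as $(\xi,\eta,\mathcal E)/\omega_n^2$ stays in a fixed small neighborhood of its limiting initial value. This is so during an interval $[0,t_0]$ of the original time, with $t_0>0$ independent of $n$. The original leg curves thus have diameter at least $t_0/L-o(1)$, a contradiction.

Finally, consider other dilation factors $\lambda_n$. Along a subsequence with $\lambda_n/\omega_n\to0$, the curvature is unbounded near the base point, so there is no $C^2$ limit. If $\lambda_n/\omega_n\to\infty$, the limit is a straight line. So every limit shape is similar to one of those found above.
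\end{proof}

\subsection{Singular centers}\label{sec:singular}

Let $g(\delta^*)=0$, and take $P,Q$ as in Theorem \ref{thm:chaos}. Put $\delta=\delta^*+\varepsilon X$ and $\beta=\varepsilon k(\delta^*)Y$, and divide time by $\varepsilon$. The reduced flow becomes
\begin{equation}\label{eq:scaled}
\dot X=\cos\gamma,\qquad \dot Y=\frac{k(\delta)}{k(\delta^*)}\sin\gamma,\qquad \dot\gamma=XY+O(\varepsilon),
\end{equation}
which is smooth in $\varepsilon$ up to $\varepsilon=0$. Write $W=\sin\gamma$. For every $\varepsilon$, the set $Y=W=0$ is invariant. We first study the limiting system
\begin{equation}\label{eq:model}
\dot X=\cos\gamma,\qquad \dot Y=\sin\gamma,\qquad \dot\gamma=XY .
\end{equation}
The $X$-axis is unstable when traveled away from the origin and oscillatory when traveled toward it. We will show that an orbit which follows the axis far outward is turned around, and comes back oscillating many times about the axis.

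Start at $X=0$, with $|\gamma|\le\pi/6$ and with $z=(Y,W)$ satisfying $|z|\le1/2$. Let $R(z)$ be the value of $X$ at the first time when $|\gamma|=\pi/4$, and let $R(z)=\infty$ if there is no such time. Until then $Y$ is a function of $X$, and
\begin{equation}\label{eq:airy}
Y_{XX}=qY,\qquad q=X/\cos^3\gamma\in[X,3X],\qquad |Y_X|\le1 .
\end{equation}

\begin{Lemma}\label{lem:exit}
The function $R$ is continuous with values in $(0,\infty]$. Where it is finite, the sign of $\gamma$ at $X=R$ is locally constant. If $z=(0,W)$ with $W\ne0$, this sign is that of $W$, and $R\le1+\log(1/|W|)$.
\end{Lemma}

\begin{proof}
By \eqref{eq:airy}, $YY_X$ is nondecreasing, and $(Y_X^2)_X=2qYY_X$. Since $|Y_X|$ starts below $1$ and reaches $1$ at $X=R$, we must have $YY_X>0$ there. So the level $|\gamma|=\pi/4$ is reached transversally, which gives continuity and local constancy of the sign where $R$ is finite. Continuity where $R=\infty$ follows from continuous dependence on bounded intervals. If $z=(0,W)$ with $W>0$, then $Y$ and $Y_X$ increase, and both are at least $We^{X-1}$ for $1\le X\le R$. This gives the last assertion, the case $W<0$ being symmetric.
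\end{proof}

\begin{Lemma}\label{lem:return}
There is a constant $C\geq1$ such that, if $R=R(z)$ is finite and sufficiently large, the solution has a first return to $X=0$, at a time $T$, with $\cos\gamma<0$. The return point $z'=(Y,W)(T)$ and the number $m$ of zeros of $Y$ in $(0,T]$ satisfy
\[
R^{-C}\le|z'|<1/2,\qquad R/C\le m\le R^C .
\]
\end{Lemma}

\begin{proof}
\emph{Step 1: a Lyapunov function.} In the region $\mathcal C=\{X\ge100,\ XY^2\le6\}$, put
\[
U=XY^2+W^2,\qquad f=\sin\gamma\Big(\frac12+\frac{\cos\gamma}{52}\Big),\qquad H=1+\cos\gamma+\frac{XY^2}2-\frac{Yf}X .
\]
Here $|Yf/X|\le X^{-3/2}U/2\le U/2000$. Differentiating along \eqref{eq:model}, we find
\[
X\dot H=-\frac{XY^2}{52}-W^2\Big(\frac12+\frac{\cos\gamma-2XY^2}{52}\Big)+\frac{Yf}{X}\cos\gamma .
\]
The factor in parentheses lies between $1/4$ and $27/52$, so
\begin{equation}\label{eq:lyap}
-U\le X\dot H\le-U/60 .
\end{equation}
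Using $W^2=(1-\cos\gamma)(1+\cos\gamma)$, we also have
\begin{equation}\label{eq:comp}
H\ge U/3,\qquad H\le3U\ \text{ if }\cos\gamma\le\tfrac12,\qquad 2-H\le2U\ \text{ if }\cos\gamma\ge\tfrac12 .
\end{equation}
On the boundary $XY^2=6$ we have $H>5/2$. Hence a solution in $\mathcal C$ with $H\le5/2$ can leave $\mathcal C$ only through $X=100$.

\smallskip
\emph{Step 2: leaving the axis.} Regard $Y$ as a function of $X\in[0,R]$. We have $|Y(1)|\le2$. Also $|Y(R)|\le2$, since otherwise $|Y_{XX}|\ge R-1$ on $[R-1,R]$, contradicting $|Y_X|\le1$. The maximum principle for \eqref{eq:airy} gives
\[
|Y|\le2e^{1-X}+2e^{X-R}\qquad\text{on }[1,R].
\]
On $[R/2,R/2+1]$, therefore, $Y$ and $Y_{XX}$, and hence $Y_X$, are $O(Re^{-R/2})$. So at $X=R/2$ the solution lies in $\mathcal C$, with $H\le2+O(R^2e^{-R})$.

From then until $X=R$ it stays in $\mathcal C$, so $|\dot\gamma|\le\sqrt{6R}$. The passage of $|\gamma|$ from $\pi/6$ to $\pi/4$ takes a time at least $\pi/(12\sqrt{6R})$, during which $U\ge1/4$. By \eqref{eq:lyap}, $H$ drops by at least a fixed multiple of $R^{-3/2}$. For large $R$ we conclude that
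\begin{equation}\label{eq:start}
1\le H\le2-R^{-2}\qquad\text{when $|\gamma|$ first reaches $\pi/4$.}
\end{equation}

\smallskip
\emph{Step 3: turning around.} From this moment use the time $\tau=\int dt/X$, starting at $\tau=0$, so that $d\log X/d\tau=\cos\gamma$. Since $X$ grows at most linearly in $t$, the time $\tau$ is unbounded if the solution stays in $\mathcal C$. By \eqref{eq:comp} we have $H(2-H)\le6U$. Thus \eqref{eq:lyap} and \eqref{eq:comp} give, in $\mathcal C$,
\begin{equation}\label{eq:three}
\frac{d\log H}{d\tau}\ge-3,\qquad
\frac d{d\tau}\log\frac H{2-H}\le-\frac1{180},\qquad
\frac d{d\tau}\log\frac X{H^{180}}\ge\cos\gamma+\frac{3U}H\ge0 .
\end{equation}
The last inequality implies
\begin{equation}\label{eq:XH}
X\ge R\,(H/2)^{180}.
\end{equation}
For large $R$, the solution therefore cannot leave $\mathcal C$ while $H\ge1/4$. By \eqref{eq:start} and the middle inequality in \eqref{eq:three}, $H$ reaches $1/4$ at a time $\tau=O(\log R)$. Up to this time $X\le R^{O(1)}$, and at this time $X\ge8^{-180}R$.

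Afterwards $1+\cos\gamma\le H+U/2000<1/2$, so $\cos\gamma<-1/2$. Hence $X$ decreases to $100$, which it reaches at a time $\tau=O(\log R)$. At that moment, the first inequality in \eqref{eq:three} and the bound \eqref{eq:XH} give
\[
R^{-O(1)}\le H\le2(100/R)^{1/180}.
\]
By \eqref{eq:comp}, $|(Y,W)|$ is then at least $R^{-O(1)}$, and tends to zero as $R\to\infty$. The flow from $X=100$ to $X=0$, near the solution $Y=0$, $\gamma=\pi$, is a local diffeomorphism of the $(Y,W)$-plane fixing the origin. This proves the existence of $T$ and the bounds on $|z'|$.

\smallskip
\emph{Step 4: counting zeros.} We have $\ddot Y=(X\cos\gamma)Y$. Both $T$ and $\max X$ are at most $R^{O(1)}$, so Sturm comparison gives $m\le R^{O(1)}$. During the final descent, $X\cos\gamma\le-1$ for a time at least $8^{-180}R-100$. So $m$ is at least a fixed multiple of $R$.
\end{proof}

We use the following result of Papini and Zanolin (\cite{PZ}; see \cite[Theorem 1.1.3]{Pireddu}). Let $\mathcal A$ and $\mathcal B$ be topological rectangles, each with a distinguished pair of opposite sides. A continuous map $\Phi$ on a compact set $\mathcal K\subseteq\mathcal A$ \emph{stretches $\mathcal A$ to $\mathcal B$} if every path in $\mathcal A$ joining its distinguished sides has a subpath in $\mathcal K$ whose image lies in $\mathcal B$ and joins the distinguished sides of $\mathcal B$. This property is preserved by composition. If $\Phi$ stretches $\mathcal A$ to itself, with the same distinguished sides, then $\Phi$ has a fixed point in $\mathcal K$.

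\begin{proof}[Proof of Theorem \ref{thm:chaos}]
With $C$ as in Lemma \ref{lem:return}, set
\[
R_1=(N/2)^{1/C},\qquad R_2=3CN,\qquad a=\tfrac12R_2^{-C}.
\]
Take $N$ so large that Lemma \ref{lem:return} applies for $R\ge R_1$ and that $1+\log(1/a)<R_1$. For signs $d,e$, consider the half-annulus
\[
\mathcal A_{d,e}=\{X=0,\ d\cos\gamma>0,\ eY\ge0,\ a\le|(Y,W)|\le1/2\}.
\]
Its distinguished sides are the two segments where $Y=0$. The symmetry $(X,Y,\gamma)\mapsto(-X,Y,\pi-\gamma)$ of \eqref{eq:model} extends the function $R$ and both lemmas to $d=-1$. Let $\mathcal K$ be the compact subset of the union of the four half-annuli on which $R_1\le R\le R_2$.

By Lemma \ref{lem:exit}, $R<R_1$ on the distinguished sides, so $Y\ne0$ on $\mathcal K$. The sign in that lemma is different on the two sides. So any path joining them passes through a point with $R=\infty$, and therefore has a subpath in $\mathcal K$ running from $R=R_1$ to $R=R_2$.

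Along a solution of \eqref{eq:scaled} starting in $\mathcal K\cap\mathcal A_{d,e}$, define a continuous angle $\Theta$ by
\[
(Y,W)=e\,|(Y,W)|\,(\sin\Theta,\cos\Theta),\qquad 0<\Theta(0)<\pi .
\]
Since $\dot Y$ is a positive multiple of $W$, the angle $\Theta$ crosses multiples of $\pi$ only upward. Thus $Y$ has $\lfloor\Theta(t)/\pi\rfloor$ zeros in $(0,t]$. For $\varepsilon=0$, Lemma \ref{lem:return} shows that the first return map $\Phi$ to $X=0$ is defined on $\mathcal K$, and that
\[
a<|\Phi(z)|<1/2,\qquad \Theta(T)<N\pi\ \text{ if }R=R_1,\qquad \Theta(T)>(2N+1)\pi\ \text{ if }R=R_2 .
\]
The crossings of $X=0$ are transverse and $\mathcal K$ is compact. So these strict inequalities persist for \eqref{eq:scaled} when $\varepsilon$ is small, with $\Phi$ and $\Theta(T)$ continuous, and with $T$ and the orbit segments uniformly bounded. Here $\mathcal K$ and $R$ are still those defined by \eqref{eq:model}.

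It follows that, for each $m\in\{N,\dots,2N\}$, the restriction of $\Phi$ to
\[
\mathcal K_m=\{z\in\mathcal K:\ m\pi\le\Theta(T)\le(m+1)\pi\}
\]
stretches $\mathcal A_{d,e}$ to $\mathcal A_{-d,(-1)^me}$. By composition every finite word is realized, and by compactness every sequence $(m_j)$ is realized by an orbit $z_{j+1}=\Phi(z_j)$ with $z_j\in\mathcal K_{m_j}$. Since $Y\ne0$ at $z_{j+1}$, there are exactly $m_j$ zeros of $Y$ between $z_j$ and $z_{j+1}$. Undoing the scaling gives assertions (1)--(3).

The set of all such orbits is compact. On it $\Theta(T)$ avoids the multiples of $\pi$, so the itinerary is a continuous map onto the full shift on $N+1$ symbols. The return times are bounded, so the reduced flow has positive topological entropy. The sign of $P$ is irrelevant, because it is reversed by $\beta\mapsto\beta+\pi$.

Now suppose that the sequence has even period $n$ and that $m_1+\dots+m_n$ is odd. On the set of points with $\Phi^{j-1}(z)\in\mathcal K_{m_j}$ for $1\le j\le n$, the map $\Phi^n$ stretches $\mathcal A_{d,e}$ to $\mathcal A_{d,-e}$. The mirror symmetry is exact for every $\varepsilon$, and it carries $\mathcal A_{d,-e}$ to $\mathcal A_{d,e}$, respecting the pairs of distinguished sides. So the composition has a fixed point $z$, and $\Phi^n(z)$ is the mirror image of $z$. The next $n$ excursions are the mirror images of the first $n$, with the same numbers of zeros and the opposite increment of $\sigma$. Hence $\delta$, $\beta$ and $\sigma$ are all periodic, and so is $\phi=\beta-\sigma$. After translating $\sigma$, this is the required stroke through $\theta^*$.
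\end{proof}

We can now finish the proofs of Theorems \ref{thm:centers} and \ref{thm:shapes}. Apply Theorem \ref{thm:chaos} to the sequence alternating between $N$ and $N+1$, and let $\varepsilon\to0$. The resulting strokes shrink to $\theta^*$, so $\theta^*$ is a center. After dilation by $1/\varepsilon$ and translation, a subsequence of their leg curves converges to a closed solution of \eqref{eq:model} with the same itinerary. Its curvature is $XY$, so it has finitely many inflection points, and at least $N$ of them. Since $N$ is arbitrarily large, there are infinitely many non-similar limit shapes. \qed

\section{Discussion and Conclusions}\label{sec:discussion}

The centers of swimming of the planar two-legged copepod correspond to five angles between the legs:
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$\cos\psi$ & Angle between the legs & Posture & Limit shapes constructed\\ \hline
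$1$ & $0$ & singular ($S_2$) & infinitely many\\ \hline
$3/5$ & $2\arctan(1/2)$ & regular & figure eight\\ \hline
$0$ & $\pi/2$ & regular & circle\\ \hline
$-3/5$ & $2\arctan2$ & singular ($S_1$) & infinitely many\\ \hline
$-1$ & $\pi$ & regular & circle, figure eight\\ \hline
\end{tabular}
\end{center}
These values belong to the resistance matrix and the cost of \cite{BCSW}. The singular sets were defined there through Lie brackets. Theorem \ref{thm:shapes} characterizes them through the normal extremals alone, as the postures with infinitely many limit shapes.

The last four families meet the interior of the square $0\le\theta_1\le\pi\le\theta_2\le2\pi$. At an interior point, all sufficiently small strokes satisfy this constraint. In particular, every periodic pattern allowed in Theorem \ref{thm:chaos} can be performed near $S_1$ with each leg on its own side of the body. The family $\cos\psi=1$ meets the square only at two corners, and the strokes we construct there make the legs cross.

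Several questions remain. For the aperiodic extremals of Theorem \ref{thm:chaos}, we have confined the angle between the legs and the direction of their bisector, but the body may turn gradually relative to the bisector. We do not know whether these extremals can be chosen with $\sigma$ confined as well. We have also not decided which of our strokes are global minimizers for their boundary conditions. Finally, it would be interesting to know whether the oval leg curves computed in \cite{BCSW} are continuations of the small circles at $\cos\psi=-1$.

\end{document}
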